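# The price of a feasible candidate solution in suboptimal nonlinear moving horizon estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suboptimal moving horizon estimation (MHE) obtains its robustness from a feasible candidate solution built from an auxiliary observer. For general nonlinear systems, the known candidate gives a disturbance gain that can grow like $F^N$, where $N$ is the horizon and $F>1$ is the Lipschitz constant of the dynamics. We determine how much of this growth can be removed in polynomial time. We consider exponentially detectable Lipschitz systems with a robustly exponentially stable observer, a polytopic disturbance set, and a robustly invariant compact polytope as state set. For $C^2$ dynamics, one convex quadratic program reduces the gain to $O(F^{N/2})$. For $C^3$ dynamics with the origin in the interior of the disturbance set, a polynomial-time candidate achieves $O(F^{(1/3+\varepsilon)N})$ for any fixed $\varepsilon>0$. Both bounds hold for any number of subsequent solver iterations, provided the observer is re-initialized far enough in the past. Unless $\mathrm P=\mathrm{NP}$, the exponents $1$, $1/2$, and $1/3$ are worst-case optimal for the respective classes among deterministic polynomial-time estimators whose estimate is the end point of an exact model trajectory over the horizon. The lower bounds hold for fixed systems with seven states, all of them measured. The last two hold for polynomial dynamics.

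## I. Introduction

Moving horizon estimation reconstructs the state of a dynamical system by fitting a model trajectory to the last $N$ measurements. Its estimates are therefore consistent with the dynamics and with known constraints. With a time-discounted cost, detectability yields robust stability with gains that do not deteriorate as $N$ grows [2], [3]. These results concern global minimizers of a nonconvex problem, which are rarely available within one sampling interval.

Schiller and Müller [1] showed that it suffices to do no worse than a feasible *candidate solution* derived from an auxiliary observer. If the process disturbance is additive and unconstrained, the observer trajectory is itself feasible, and gains independent of $N$ are possible. Otherwise, their candidate is the nominal trajectory starting at an old observer estimate, and the gains contain the factor $F^N$ [1, Table I]. This raises the question studied here: *if an observer already tells us where the state is, how accurate a model trajectory can we compute efficiently?*

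*Related work.* The scheme in [4] avoids the growth in $N$ by optimizing over observer trajectories, so its estimates need not come from model trajectories. Other guarantees for inexact MHE rely on local properties of the solver [5], [6], or on additive disturbances and a convex cost [7]. Converting an approximate trajectory into an exact one is known as shadowing. Newton refinement for this purpose was used in [8] and has been applied to data assimilation, see [9]. Its convergence theory needs hyperbolicity or a comparable conditioning property, which we do not assume.

Our candidates combine known tools: Fletcher's $\ell_1$ quadratic subproblem [10], multiple shooting [11], and the polynomial solvability of a fixed number of quadratic constraints [12]–[14]. On the negative side, NP-hardness is known for quadratic optimization over the orthant [15], cubic optimization over the sphere [16], and quartic optimization with path structure over a box [17]. We are not aware of earlier results on the best growth rate of the gain in polynomial-time MHE.

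*Contribution.* We work with exponentially detectable Lipschitz systems on a robustly invariant compact polytope, with a polytopic disturbance set and a robustly exponentially stable observer.

- For $C^2$ dynamics, one convex quadratic program (QP) gives a candidate with gain $O(F^{N/2})$ (Section III).
- For $C^3$ dynamics with the origin in the interior of the disturbance set, a polynomial-time candidate gives $O(F^{(1/3+\varepsilon)N})$ (Section IV).
- Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time estimator that keeps the dynamics as an exact constraint improves these exponents over the respective class. For merely Lipschitz dynamics, the exponent $1$ of the candidate in [1] is already optimal (Section V).

Neither candidate requires controllability or stabilizability with respect to the disturbance. The main step in the lower bound $1/3$ is to encode an NP-complete problem in five equations of degree at most three that couple only consecutive variables.

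*Notation.* We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $|\cdot|_1$, $|\cdot|_\infty$ for the sum and maximum norms. The Euclidean projection onto $\mathbb X$ is $\mathrm p_{\mathbb X}$. The letter $C$ denotes positive constants that may change from line to line. They depend on the system, the observer, and the cost function, but not on $N$, $T$, the time, or the data.

## II. Preliminaries and setup

### A. System description

Consider the system
$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,v_t),\tag{1}$$
with state $x_t\in\mathbb X\subset\mathbb R^{n_x}$, known input $u_t\in\mathbb U$, and unknown disturbances $w_t\in\mathbb W$ and $v_t\in\mathbb V$. Let $\bar w_t:=|w_t|+|v_t|$.

**Assumption 1.** The sets $\mathbb X$ and $\mathbb W$ are compact convex polytopes, $\mathbb X$ has nonempty interior, $0\in\mathbb W$, $0\in\mathbb V$, and $f(\mathbb X\times\mathbb U\times\mathbb W)\subseteq\mathbb X$. There are $F>1$ and $M,H>0$ such that, on these sets,
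$$|f(x,u,w)-f(x',u,w')|\le F|x-x'|+M|w-w'|,$$
$$|h(x,u,v)-h(x',u,v')|\le H(|x-x'|+|v-v'|).$$
The system is exponentially detectable: for some $c>0$ and $\eta\in(0,1)$, any two trajectories with the same input satisfy
$$|x_t-x_t'|\le c\Big(\eta^t|x_0-x_0'|+\sum_{k=0}^{t-1}\eta^{t-k}\big(|w_k-w_k'|+|v_k-v_k'|+|y_k-y_k'|\big)\Big).\tag{2}$$

Compared with [1, Sec. VI], we require $\mathbb X$ to be bounded and invariant for all disturbances in $\mathbb W$. We denote its diameter by $D$.

**Definition 1 (System classes).** The class $\mathcal S_1(F)$ consists of all systems satisfying Assumption 1. Such a system belongs to $\mathcal S_r(F)$, $r\in\{2,3\}$, if $f(\cdot,u,\cdot)$ is $C^r$ near $\mathbb X\times\mathbb W$ and its derivatives up to order $r$ are bounded on $\mathbb X\times\mathbb U\times\mathbb W$. For $r=3$, we also require $0\in\operatorname{int}\mathbb W$.

Running times refer to the bit model, with the system fixed and with $N$ (in unary) and rational data as input. For statements on running time, the system must be *explicit*. This means that $F$, $\mathbb X$, and $\mathbb W$ are rational, and that $f$ and its derivatives up to order $r-1$ take rational values at rational points that can be computed in polynomial time. Polynomial dynamics with rational coefficients are an example.

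### B. Auxiliary nonlinear observer

**Assumption 2.** An observer is available that maps any initial guess $z_0\in\mathbb X$ and the data before time $t$ to an estimate $z_t\in\mathbb X$ with
$$|x_t-z_t|\le C_{\mathrm o}\Big(\rho^t|x_0-z_0|+\sum_{k=0}^{t-1}\rho^{t-k}\bar w_k\Big),\tag{3}$$
where $C_{\mathrm o}\ge1$ and $\rho\in(0,1)$.

An estimator satisfying a bound of the form (3) is called *robustly globally exponentially stable* (RGES). The requirement $z_t\in\mathbb X$ is no restriction, since projecting the reported estimates onto $\mathbb X$ does not increase their error.

Following [1], we fix $T>N$. At time $t$, the observer is restarted at time $t-\mathcal T$, where $\mathcal T:=\min\{t,T\}$, from the earlier MHE estimate $\hat x_{t-\mathcal T}$. It is then run up to time $t$.

### C. Suboptimal moving horizon estimator

Let $n:=\min\{t,N\}$. When a single window is considered, we relabel the times $t-n,\dots,t$ as $0,\dots,n$. The observer then supplies $z_0,\dots,z_n\in\mathbb X$.

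The decision variables are $\chi_0\in\mathbb X$, $\boldsymbol\omega\in\mathbb W^n$, and $\boldsymbol\nu\in\mathbb V^n$. They determine $\chi_{k+1}=f(\chi_k,u_k,\omega_k)$ and the cost
$$J=\bar\eta^{\,n}\Gamma(\chi_0,z_0)+\sum_{k=0}^{n-1}\bar\eta^{\,n-k}\,l\big(\omega_k,\nu_k,y_k-h(\chi_k,u_k,\nu_k)\big).$$

**Assumption 3.** We have $\bar\eta\in[\eta,1]$. For some $a\ge1$, the functions $\Gamma(\chi,z)$ and $l(\omega,\nu,e)$ are bounded above and below by fixed positive multiples of $|\chi-z|^a$ and $|\omega|^a+|\nu|^a+|e|^a$, respectively.

This covers both cost functions of [1], including undiscounted least squares.

**Definition 2 (Suboptimal estimator [1]).** Given a candidate solution $(\tilde x_0,\tilde{\boldsymbol w},\boldsymbol 0)\in\mathbb X\times\mathbb W^n\times\mathbb V^n$, the estimator selects any admissible decision variables whose cost does not exceed that of the candidate. It returns $\hat x_t:=\chi_n$.

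**Definition 3 (Gain).** The gain $G_N$ of an estimator with horizon $N$ is the smallest number such that
$$|x_t-\hat x_t|\le G_N\max\{|x_0-\hat x_0|,\bar w_0,\dots,\bar w_{t-1}\}$$
for all $t$, all $\hat x_0\in\mathbb X$, and all trajectories of (1).

The next definition isolates the property of a candidate that controls the gain. We write $\tilde x_k$ for the states that the candidate generates.

**Definition 4 (Accuracy).** A rule that maps $(z_0,\dots,z_n)\in\mathbb X^{n+1}$ and $(u_0,\dots,u_{n-1})$ to a candidate has *accuracy* $\gamma$ if the following holds for all $n\le N$ and $\delta\ge0$. Whenever some trajectory of (1) with these inputs satisfies
$$|x_k-z_k|\le\delta\quad(k\le n),\qquad |w_k|\le\delta\quad(k<n),\tag{4}$$
the candidate satisfies $\sum_{k\le n}|\tilde x_k-z_k|+\sum_{k<n}|\tilde w_k|\le\gamma\delta$.

The rule is not given $\delta$. The following lemma is the stability argument of [1], arranged to show the dependence on the candidate.

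**Lemma 1.** Let Assumptions 1–3 hold. There is $c_*\ge1$, independent of $N$, $T$, and $\gamma$, with the following property. If the candidate has accuracy $\gamma\ge N$ and
$$c_*\gamma\rho^{T-N}\le\tfrac12,\tag{5}$$
then the suboptimal estimator is RGES and $G_N\le3c_*\gamma$.

*Proof. Part I.* Fix $t\ge1$, and let $\delta$ be the largest of $|x_k-z_k|$, $|w_k|$, and $|v_k|$ in the window. The fitting error of the candidate is at most $H(|\tilde x_k-z_k|+2\delta)$. Since $a\ge1$ and $\gamma\ge N$, its cost is at most $C(\gamma\delta)^a$. The cost $J$ of the selected solution obeys the same bound.

Apply (2) to the true and the selected trajectory. The triangle inequality gives
$$|x_n-\chi_n|\le C\delta+c\Big(\eta^n|\chi_0-z_0|+\sum_{k<n}\eta^{n-k}\big(|\omega_k|+|\nu_k|+|y_k-h(\chi_k,u_k,\nu_k)|\big)\Big).$$
The weights $\eta^i$ are summable and do not exceed $\bar\eta^{\,i}$. By Hölder's inequality, the bracket is at most $CJ^{1/a}$. Thus the error $E_t:=|x_t-\hat x_t|$ is at most $C\gamma\delta$.

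*Part II.* Bounding $\delta$ by means of (3) and returning to absolute time, we obtain
$$E_t\le c_*\gamma\Big(\rho^{\mathcal T-n}E_{t-\mathcal T}+\max_{t-\mathcal T\le k<t}\bar w_k\Big)$$
for some $c_*\ge1$. For $t<T$, the first term is at most $c_*\gamma E_0$. For $t\ge T$, it is at most $E_{t-T}/2$ by (5). Iteration yields $E_t\le c_*\gamma(E_0+2\max_{k<t}\bar w_k)$. With $\lambda:=2^{-1/T}$, it also yields
$$E_t\le2c_*\gamma\Big(\lambda^tE_0+\sum_{k<t}\lambda^{t-k}\bar w_k\Big).\qquad\blacksquare$$

**Remark 1.** The true trajectory has cost at most $C(N\delta)^a$. The proof therefore applies to global minimizers with $\gamma=N$ and gives $G_N=O(N)$.

Our candidates are obtained by simulating the model along an approximate trajectory. The next lemma bounds the resulting deviation, using that $\mathbb X$ is bounded.

**Lemma 2.** Let Assumption 1 hold. For arbitrary $\chi_0,\dots,\chi_n\in\mathbb X$ and $\boldsymbol\omega\in\mathbb W^n$, put
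$$\Delta:=\sum_{k<n}F^{-k-1}|\chi_{k+1}-f(\chi_k,u_k,\omega_k)|.$$
Then the candidate $(\chi_0,\boldsymbol\omega,\boldsymbol 0)$ satisfies, for all $k\le n$ and $r\ge1$,
$$|\tilde x_k-\chi_k|\le\min\{D,F^k\Delta\}\le D^{1-1/r}F^{k/r}\Delta^{1/r}.$$

*Proof.* We have $|\tilde x_{k+1}-\chi_{k+1}|\le F|\tilde x_k-\chi_k|+|\chi_{k+1}-f(\chi_k,u_k,\omega_k)|$, which gives the bound $F^k\Delta$. Invariance of $\mathbb X$ gives the bound $D$. The minimum of two numbers does not exceed any weighted geometric mean of them. $\blacksquare$

Under (4), the defects of the observer trajectory satisfy
$$e_k:=f(z_k,u_k,0)-z_{k+1},\qquad |e_k|\le(1+F+M)\delta.\tag{6}$$
Lemma 2 with $\chi_k=z_k$ and $\omega_k=0$ shows that the *nominal candidate* $(z_0,\boldsymbol 0,\boldsymbol 0)$ of [1] has accuracy $CF^N$. To obtain the exponent $1/r$, we will reduce the defects from order $\delta$ to order $\delta^r$.

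## III. Candidate solution: linearized trajectory

Let $A_k$ and $B_k$ be the Jacobians of $f$ with respect to $x$ and $w$ at $(z_k,u_k,0)$. Consider
$$\begin{aligned}\min\ \ &\sum_{k=0}^{n}\frac{|\chi_k-z_k|^2+|\omega_k|^2+|d_k|_1}{(k+1)^2}\\ \text{s.t.}\ \ &\chi_{k+1}=f(z_k,u_k,0)+A_k(\chi_k-z_k)+B_k\omega_k+d_k\quad(k<n),\\ &\chi_k\in\mathbb X,\quad\omega_k\in\mathbb W,\quad d_k\in\mathbb R^{n_x},\end{aligned}\tag{7}$$
with $\omega_n:=0$ and $d_n:=0$. After splitting $d_k$ into its positive and negative parts, this is a feasible convex QP with banded structure. From any minimizer, we take the candidate
$$(\tilde x_0,\tilde{\boldsymbol w},\boldsymbol 0):=(\chi_0,\boldsymbol\omega,\boldsymbol 0).\tag{8}$$
The slack is penalized linearly and the deviations quadratically, because along the true trajectory both terms are then of order $\delta^2$.

**Theorem 1.** Let system (1) belong to $\mathcal S_2(F)$, and let Assumptions 2 and 3 hold. Then candidate (8) has accuracy $\gamma=CF^{N/2}$. For every $N$ and every $T$ satisfying (5), the suboptimal estimator is RGES with
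$$G_N\le CF^{N/2}.$$
If the system is explicit, the candidate can be computed from the inputs and observer estimates in polynomial time.

*Proof.* Consider a trajectory satisfying (4). By Taylor's theorem on the convex set $\mathbb X\times\mathbb W$, the choice $(\chi_k,\omega_k)=(x_k,w_k)$ is feasible for (7) with $|d_k|_1\le C\delta^2$. The weights in (7) are summable, so the optimal value is at most $C\delta^2$. Every minimizer therefore satisfies
$$|\chi_k-z_k|^2+|\omega_k|^2+|d_k|_1\le C(k+1)^2\delta^2.$$
A second application of Taylor's theorem gives
$$|\chi_{k+1}-f(\chi_k,u_k,\omega_k)|\le|d_k|+C\big(|\chi_k-z_k|^2+|\omega_k|^2\big)\le C(k+1)^2\delta^2.$$
Since $F>1$, it follows that $\Delta\le C\delta^2$. By Lemma 2 with $r=2$,
$$|\tilde x_k-z_k|+|\omega_k|\le C(k+1)\delta+\min\{D,CF^k\delta^2\}\le CF^{k/2}\delta.$$
Summing over $k$ proves the accuracy bound. After enlarging $C$ so that $\gamma\ge N$ for all $N$, Lemma 1 applies. Finally, rational convex QPs can be solved exactly in polynomial time [19]. $\blacksquare$

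**Remark 2.** Problem (7) involves neither $F$ nor the noise level. The proof does not require a Newton iteration started at the observer trajectory to converge.

## IV. Candidate solution: second-order shooting

To reach defects of order $\delta^3$, the quadratic terms of $f$ must be retained. Doing so at every step would produce a number of nonconvex constraints that grows with $N$. We therefore condense the window into a fixed number of blocks.

Fix an integer $K\ge1$. Let $\ell:=\lceil N/K\rceil$, $K':=\lceil n/\ell\rceil\le K$, and $k_j:=\min\{j\ell,n\}$ for $j=0,\dots,K'$. Let $Q_k$ be the quadratic term of the Taylor expansion of $f(\cdot,u_k,\cdot)$ at $(z_k,0)$. On block $j$, that is, for $k_j\le k<k_{j+1}$, define
$$\begin{aligned}\alpha_{k+1}&=e_k+A_k\alpha_k+B_k\omega_k,&\alpha_{k_j}&=\xi,\\ \beta_{k+1}&=A_k\beta_k+Q_k(\alpha_k,\omega_k),&\beta_{k_j}&=0.\end{aligned}\tag{9}$$
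Let $\Phi_j(\xi,\boldsymbol\omega)$ be the value of $\alpha+\beta$ at the end of the block. It is a polynomial of degree at most two in $(\xi,\boldsymbol\omega)$.

Two auxiliary results are needed.

**Lemma 3.** For a system in $\mathcal S_3(F)$, there is an integer $c_\Phi$, depending only on the system, with the following property. Let $\sigma\in(0,1]$, and let $\chi_{k+1}=f(\chi_k,u_k,\omega_k)$ on block $j$, with $\chi_{k_j}\in\mathbb X$ and $\omega_k\in\mathbb W$. Suppose that
$$|\chi_{k_j}-z_{k_j}|,\ |\omega_k|,\ |e_k|\le\sigma,\qquad|\chi_{k_j}-z_{k_j}-\xi|\le\sigma^3.$$
Then $|\chi_k-z_k|\le c_\Phi F^\ell\sigma$ on the block, and
$$|\chi_{k_{j+1}}-z_{k_{j+1}}-\Phi_j(\xi,\boldsymbol\omega)|\le c_\Phi F^{3\ell}\sigma^3.$$

*Proof.* Write $\psi_k:=\chi_k-z_k$ and $\sigma_k:=F^{k-k_j}\sigma$. Since $\mathbb X$ is the closure of its interior, $|A_k|\le F$. Both $|\psi_k|$ and $|\alpha_k|$ start at a value of at most $2\sigma$ and satisfy a recursion $b_{k+1}\le Fb_k+C\sigma$. Hence both are at most $C\sigma_k$.

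Taylor's theorem gives
$$\psi_{k+1}=e_k+A_k\psi_k+B_k\omega_k+Q_k(\psi_k,\omega_k)+R_k,\qquad|R_k|\le C\sigma_k^3.$$
For $p\in\{2,3\}$ we have $F^p>F$. Thus a recursion $b_{k+1}\le Fb_k+C\sigma_k^p$ with $b_{k_j}\le\sigma^p$ implies $b_k\le C\sigma_k^p$.

With $p=2$, this yields $|\psi_k-\alpha_k|\le C\sigma_k^2$. Consequently,
$$|Q_k(\psi_k,\omega_k)-Q_k(\alpha_k,\omega_k)|\le C\sigma_k|\psi_k-\alpha_k|\le C\sigma_k^3.$$
With $p=3$, we then obtain $|\psi_k-\alpha_k-\beta_k|\le C\sigma_k^3$. The claims follow from $\sigma_k\le F^\ell\sigma$. $\blacksquare$

**Lemma 4** ([14, Thm. 1.3], using [12], [13] as a subroutine)**.** Fix $p$. Let $g_1,\dots,g_p$ be rational polynomials of degree at most two in any number of variables, at least one of them strictly convex, and let $\epsilon\in(0,1)$. In time polynomial in the data length and $\log(1/\epsilon)$, one can either prove that the system $g_i\le0$, $i\le p$, is infeasible, or compute a point with $g_i\le\epsilon$ for all $i$.

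For a trial radius $s>0$, consider the following constraints on $\xi^0,\dots,\xi^{K'}$ and $\boldsymbol\omega$:
$$\begin{aligned}&z_{k_j}+\xi^j\in\mathbb X&&(j\le K'),\\ &\textstyle\sum_j|\xi^j|^2+\sum_k|\omega_k|^2\le s^2,\\ &|\xi^{j+1}-\Phi_j(\xi^j,\boldsymbol\omega)|_\infty\le c_\Phi F^{3\ell}s^3&&(j<K').\end{aligned}\tag{10}$$
The first line is written through the facet inequalities of $\mathbb X$. The number of scalar inequalities in (10) is then bounded independently of $N$, and the second line is strictly convex. For small $s$, this one inequality replaces all $n$ constraints $\omega_k\in\mathbb W$. This is where $0\in\operatorname{int}\mathbb W$ is used.

By Hoffman's bound [20], there is $c_{\mathbb X}\ge2$ such that a point violating each facet inequality by at most $\epsilon$ lies within $c_{\mathbb X}\epsilon$ of $\mathbb X$. Choose a rational $\bar s>0$ such that $c_{\mathbb X}\bar s\le1$ and $\mathbb W$ contains the ball of radius $c_{\mathbb X}\bar s$ around the origin.

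**Algorithm 1 (Second-order candidate).**

1. Set $s_0:=\max_k|e_k|_1$. If $s_0=0$, return the nominal candidate.
2. For $s=s_0,2s_0,4s_0,\dots$ with $s\le\bar s$, apply Lemma 4 to (10) with $\epsilon=s^3$. As soon as a point is found, return $(\mathrm p_{\mathbb X}(z_0+\xi^0),\boldsymbol\omega,\boldsymbol 0)$.
3. If no point is found, return the nominal candidate.

**Theorem 2.** Let system (1) belong to $\mathcal S_3(F)$, let Assumptions 2 and 3 hold, and fix $K\ge1$. Then Algorithm 1 has accuracy $\gamma=C\sqrt N F^{N/3+N/K}$. For every $N$ and every $T$ satisfying (5), the suboptimal estimator is RGES with
$$G_N\le C\sqrt N\,F^{N/3+N/K}.$$
If the system is explicit, Algorithm 1 runs in polynomial time, with a degree that depends on $K$.

*Proof. Part I.* If $s_0=0$, the nominal candidate reproduces $z_0,\dots,z_n$, and there is nothing to bound. Otherwise, consider a trajectory satisfying (4). Let $s^*$ be the smallest number $2^is_0$, $i\ge0$, that is at least $\sqrt{2N+1}\,\delta$. By (6), $s^*\le C\sqrt N\delta$.

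Suppose $s^*\le\bar s$. Then $\xi^j=x_{k_j}-z_{k_j}$ and $\omega_k=w_k$ satisfy (10) for $s=s^*$, by Lemma 3 with $\sigma=s^*$. Hence Step 2 succeeds at $s^*$ at the latest.

It follows that Step 3 is reached only if $s^*>\bar s$. In that case $\sqrt N\delta$ is bounded away from zero, and the nominal candidate satisfies
$$\textstyle\sum_k|\tilde x_k-z_k|\le(N+1)D\le CN^{3/2}\delta,$$
which is within the claimed bound.

*Part II.* Suppose Step 2 succeeds with radius $s$. Then $s\le\min\{s^*,\bar s\}$. Put $\sigma:=c_{\mathbb X}s\le1$. The point found satisfies $|\xi^j|,|\omega_k|\le\sqrt{s^2+s^3}\le\sigma$. In particular, $\omega_k\in\mathbb W$, so the candidate is feasible.

Define $\chi_{k_j}:=\mathrm p_{\mathbb X}(z_{k_j}+\xi^j)$. Nonexpansiveness of the projection and Hoffman's bound give
$$|\chi_{k_j}-z_{k_j}|\le\sigma,\qquad|\chi_{k_j}-z_{k_j}-\xi^j|\le c_{\mathbb X}s^3\le\sigma^3.$$
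Between these nodes, let $\chi_k$ follow the model with the disturbances $\omega_k$. Lemma 3 gives $|\chi_k-z_k|\le CF^\ell s$.

The sequence $\chi_k$ has defects only at the ends of the blocks. By Lemma 3 and the last line of (10), each defect is at most
$$c_\Phi F^{3\ell}\sigma^3+\sqrt{n_x}\,(c_\Phi F^{3\ell}+1)s^3+\sigma^3.$$
Thus $\Delta\le CF^{3\ell}s^3$. Lemma 2 with $r=3$ yields $|\tilde x_k-z_k|\le CF^{k/3+\ell}s$. Summing over $k$ and using $|\omega_k|\le\sigma$, $s\le C\sqrt N\delta$, and $\ell\le N/K+1$ proves the accuracy bound. Stability and the gain bound follow from Lemma 1.

*Part III.* The coefficients of $\Phi_j$ are computed by (9). They are sums of at most $2^{O(N)}$ products of $O(N)$ entries of $e_k$, $A_k$, $B_k$, and $Q_k$. Over a common denominator, they have polynomial bit length. The same holds for $s_0$, so both the number of trial radii and $\log(1/s^3)$ are polynomially bounded. Each trial takes polynomial time by Lemma 4, and the final projection is a convex QP. $\blacksquare$

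## V. Lower bounds

We now show that the three exponents cannot be improved by changing the candidate, the cost function, the observer, or the solver.

**Definition 5.** A family of estimators indexed by $N$ is *model-consistent* if $\hat x_N$ is always the end point of a trajectory $\chi_{k+1}=f(\chi_k,u_k,\omega_k)$, $0\le k<N$, with $\chi_0\in\mathbb X$ and $\omega_k\in\mathbb W$. It is *polynomial-time* if a deterministic algorithm computes $\hat x_N$ to precision $2^{-j}$ from $N$, $\hat x_0$, and $(u_k,y_k)_{k<N}$, in time polynomial in $N$, $j$, and the length of these rational data.

Only the first full window is involved. The estimator of Definition 2 is model-consistent. For an explicit system, it is polynomial-time whenever the observer, the candidate rule, and the solver produce rational outputs in polynomial time. Indeed, $\hat x_N$ can then be approximated by simulation with $O(N+j)$ bits, projecting onto $\mathbb X$ after each rounding.

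### A. The systems

Fix a rational $F>1$ and let
$$g(s):=F\int_0^s(1-\tau^2)^{j_0}\,d\tau,$$
where the integer $j_0$ is large enough that $g(1)\le1$. This odd polynomial is increasing and $F$-Lipschitz on $[-1,1]$, and it maps this interval into itself.

Since $g(s)=Fs+O(s^3)$, there is a rational $c_g>0$ with $1/g(s)\le1/(Fs)+c_g$ on $(0,1]$. Iterating this inequality shows that the $j$-fold composition $g^j$ satisfies
$$F^{-j}\le|s|\le1\quad\Longrightarrow\quad|g^j(s)|\ge c_0:=\Big(1+\frac{c_gF}{F-1}\Big)^{-1}.\tag{11}$$

We identify $\mathbb R^2$ with $\mathbb C$. The state is $x=(b,s)\in\mathbb X:=[-1,1]^2\times[-1,1]^5$, and the system is
$$\begin{aligned}b^+&=w,\\ s^+&=u^as+u^bg(s)+p(b,w)+u^c\big||\operatorname{Re}w|-u^d\big|\,\mathbf e_1,\\ y&=x+v,\qquad v\in\mathbb V:=[-1,1]^7.\end{aligned}\tag{12}$$
Here $g$ acts componentwise, $\mathbf e_1$ is the first unit vector, and $p:\mathbb R^4\to\mathbb R^5$ is a polynomial map of degree at most three. The input consists of $u^a,u^b,u^c,u^d\in[0,1]$ and the coefficients of $p$. It is constrained by
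$$u^a+u^b+u^c+3\|p\|\le1,\tag{13}$$
where $\|p\|$ is the sum of the absolute values of all coefficients. We use three versions:

- $\Sigma_1$ has $\mathbb W=[-1,1]^2$.
- $\Sigma_2$ has $\mathbb W=[0,1]^2$, and the term with $u^c$ is removed.
- $\Sigma_3$ has $\mathbb W=[-1,1]^2$, and the term with $u^c$ is removed.

The systems $\Sigma_2$ and $\Sigma_3$ are polynomial. On the unit cube, $p$ is bounded by $\|p\|$ and is $3\|p\|$-Lipschitz in $b$. Hence (13) makes $\mathbb X$ invariant and $f$ $F$-Lipschitz in $x$. Inequality (2) follows from
$$|x^+-x'^+|\le F(|y-y'|+|v-v'|)+M|w-w'|.$$
Thus $\Sigma_r$ is an explicit system in $\mathcal S_r(F)$. The observer $z_{t+1}=f(\mathrm p_{\mathbb X}(y_t),u_t,0)$ has error at most $F|v_t|+M|w_t|$, so Assumption 2 holds as well.

### B. Encoding by five equations

We reduce from PARTITION, which is NP-complete [21]. Given positive integers $d_0,\dots,d_{m-1}$, it asks whether $\sum_jd_j\sigma_j=0$ for some signs $\sigma_j\in\{-1,1\}$. Let $\mathbb K_1=\mathbb K_3:=\mathbb R^2$ and $\mathbb K_2:=\mathbb R^2_{\ge0}$.

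**Lemma 5.** Let $r\in\{1,2,3\}$. From an instance of PARTITION, one can compute in polynomial time a rational $\kappa\in(0,1)$ and a map
$$P(\zeta_0,\dots,\zeta_{q-1})=\sum_{k=0}^{q-1}P_k(\zeta_{k-1},\zeta_k)\in\mathbb R^5$$
with the following properties.

1. Each $P_k$ is a rational polynomial map of degree at most $r$, plus the term $\big||\operatorname{Re}\zeta_k|-1\big|\mathbf e_1$ if $r=1$. The map $P_0$ depends only on $\zeta_0$.
2. If the instance has a solution, then $P(\zeta)=0$ for some $\zeta\in\mathbb K_r^q$ with all $|\zeta_k|=1$.
3. If $|P(\zeta)|_\infty\le\kappa$ for some $\zeta\in\mathbb K_r^q$, then the instance has a solution.

The case $r=2$ is a variant of the construction of Murty and Kabadi [15]. For $r=3$, no inequality constraints are available, and the usual penalty $(\zeta^2-1)^2$ has too high a degree. We instead store all signs in the binary expansion of one angle and read them out by repeated squaring. Encoding hard problems in high powers of a point on the unit circle goes back to Plaisted [18]. The additional step here is to enforce the whole squaring chain by one cubic and two quadratic equations.

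*Proof.* Let $\Omega:=\sum_jd_j$. Components of $P$ that are not listed are zero. For property 3, it suffices to find signs with $|\sum_jd_j\sigma_j|<1$, because this sum is an integer.

*Part I ($r=1$).* Let $q=m$, $\kappa=1/(4\Omega)$, and
$$P^1=\sum_k\big||\operatorname{Re}\zeta_k|-1\big|,\qquad P^2=\sum_kd_k\operatorname{Re}\zeta_k.$$
Property 2 holds with $\zeta_k=\sigma_k$. If $|P|_\infty\le\kappa$, each $\operatorname{Re}\zeta_k$ is within $\kappa$ of a sign $\sigma_k$. Hence $|\sum_kd_k\sigma_k|\le\kappa+\Omega\kappa<1$.

*Part II ($r=2$).* Let $q=m$ and $\kappa=1/(16\Omega^2)$. Write $\zeta_k=(\zeta_k',\zeta_k'')$ and set
$$P^1=\sum_k\big((\zeta_k'+\zeta_k''-1)^2+4\zeta_k'\zeta_k''\big),\qquad P^2=\sum_kd_k(\zeta_k'-\zeta_k'').$$
Property 2 holds with $\zeta_k\in\{(1,0),(0,1)\}$. On $\mathbb K_2^q$, all terms of $P^1$ are nonnegative. Thus $P^1\le\kappa$ implies $|\zeta_k'+\zeta_k''-1|\le\sqrt\kappa$ and $2\min\{\zeta_k',\zeta_k''\}\le\sqrt\kappa$. Each $\zeta_k'-\zeta_k''$ is then within $2\sqrt\kappa$ of a sign $\sigma_k$, and $|\sum_kd_k\sigma_k|\le\kappa+2\Omega\sqrt\kappa<1$.

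*Part III ($r=3$).* Let $L$ be the smallest positive integer with $2^L\ge32\Omega^2(mL+4)$. Set
$$R=mL,\quad q=R+3,\quad S=R+4,\quad\mu=\frac1{32S^2},\quad\vartheta=\frac{8\Omega}{2^L},\quad\kappa=\frac{\mu^R}{64\Omega^2}.$$
Since $m\le\Omega$, we have $L=O(\log 2\Omega)$. Hence $q$ and the bit lengths of these numbers are polynomially bounded. Define
$$\begin{aligned}P^1&=|\zeta_0|^2-1,\qquad\qquad P^2=\sum_{k=0}^{q-1}\big(|\zeta_k|^2-1\big),\\ P^3&=\sum_{k=1}^{R}\mu^k\Big(|\zeta_k-\zeta_{k-1}^2|^2-\big(|\zeta_{k-1}|^2-1\big)^2\Big),\\ P^4&=\sum_{j=0}^{m-1}(\operatorname{Im}\zeta_{jL})^2-\vartheta\operatorname{Re}\zeta_{R+1},\\ P^5&=\sum_{j=0}^{m-1}d_j\operatorname{Re}\zeta_{jL}-\vartheta\operatorname{Re}\zeta_{R+2}.\end{aligned}$$
The terms $|\zeta_{k-1}|^4$ cancel in $P^3$, so property 1 holds.

For property 2, let $(\sigma_j)$ be a solution, and put
$$\theta:=\sum_{j=0}^{m-1}\frac{1-\sigma_j}{2}\,2^{-jL},\qquad\zeta_k:=\exp(\mathrm i\pi2^k\theta)\quad(0\le k\le R).$$
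Then $|\zeta_k|=1$ and $\zeta_k=\zeta_{k-1}^2$, so $P^1=P^3=0$. The number $2^{jL}\theta$ is the sum of an even integer, $(1-\sigma_j)/2$, and a remainder in $[0,2^{1-L}]$. Therefore
$$|\zeta_{jL}-\sigma_j|\le2\pi\,2^{-L}\le\vartheta/\Omega.$$
The sums over $j$ in $P^4$ and $P^5$ thus have modulus at most $\vartheta$. We can choose $\zeta_{R+1}$ and $\zeta_{R+2}$ on the unit circle so that $P^4=P^5=0$. Then also $P^2=0$.

For property 3, suppose $|P(\zeta)|_\infty\le\kappa$. The bound on $P^2$ gives $|\zeta_k|^2\le S$, and hence $|\zeta_k|\le S$, for all $k$. Write $\alpha_k:=\big||\zeta_k|^2-1\big|$ and $\beta_k:=|\zeta_k-\zeta_{k-1}^2|$. Then
$$\alpha_k\le\big||\zeta_k|^2-|\zeta_{k-1}|^4\big|+\big||\zeta_{k-1}|^4-1\big|\le2S(\beta_k+\alpha_{k-1}),$$
and so $\mu\alpha_k^2\le(\beta_k^2+\alpha_{k-1}^2)/4$. Put
$$\mathcal A:=\sum_{k=1}^R\mu^k\alpha_{k-1}^2,\qquad\mathcal B:=\sum_{k=1}^R\mu^k\beta_k^2.$$
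We have $\alpha_0=|P^1|\le\kappa$ and $\mathcal B=\mathcal A+P^3\le\mathcal A+\kappa$. Consequently,
$$\mathcal A\le\mu\kappa^2+\frac{\mathcal A+\mathcal B}4\le\mu\kappa^2+\frac{\mathcal A}2+\frac\kappa4.$$
This gives $\mathcal A\le\kappa$, and hence $\alpha_k\le\sqrt{\kappa\mu^{-R}}=1/(8\Omega)$ for all $k<R$.

Let $\sigma_j$ be a sign nearest to $\operatorname{Re}\zeta_{jL}$. The bound on $P^4$ yields
$$|\operatorname{Re}\zeta_{jL}-\sigma_j|\le\big|(\operatorname{Re}\zeta_{jL})^2-1\big|\le\alpha_{jL}+(\operatorname{Im}\zeta_{jL})^2\le\frac1{8\Omega}+\kappa+\vartheta S.$$
Together with the bound on $P^5$ and the choice of $L$, this gives
$$\Big|\sum_jd_j\sigma_j\Big|\le\frac18+(1+\Omega)(\kappa+\vartheta S)\le\frac18+\frac1{32}+\frac12<1.\qquad\blacksquare$$

### C. The lower bound on the gain

**Theorem 3.** Let $F>1$ be rational, $r\in\{1,2,3\}$, and $\varepsilon\in(0,1)$. Suppose that $\Sigma_r$ admits a model-consistent polynomial-time family of estimators with
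$$G_N\le F^{N/r-N^\varepsilon}\quad\text{for all sufficiently large }N.$$
Then $\mathrm P=\mathrm{NP}$.

*Proof.* Let the bound hold for $N\ge N_0$. By decreasing $\varepsilon$, we may assume that $1/\varepsilon$ is an integer. Take an instance of PARTITION and the corresponding $P$, $q$, and $\kappa$ from Lemma 5.

*Part I (the data).* Let $\Lambda:=2(1+3\max_k\|P_k\|)$, where $\|P_k\|$ refers to the polynomial part, and let $\kappa':=2^{1-q}\kappa/\Lambda$. Let $N_1$ be the smallest integer exceeding $q$ and $N_0$ with
$$F^{N_1}\ge\frac{12F^q}{\kappa'c_0}.\tag{14}$$
Set $N:=N_1^{1/\varepsilon}$, which is polynomial in the size of the instance. Let $\delta$ be the smallest integer power of two with $\kappa'\delta^r\ge F^{q-N}$. By (14) and minimality,
$$\delta\le1,\qquad\delta<2\,(F^q/\kappa')\,F^{-N/r}.\tag{15}$$

For $k<q$, set $u^b_k=0$, $u^a_0=0$, and $u^a_k=1/2$ for $k\ge1$. Choose the remaining inputs so that
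$$s_{k+1}=u^a_ks_k+\frac{2^{-k}\delta^r}{\Lambda}P_k(b_k/\delta,w_k/\delta).\tag{16}$$
For $r=1$, this uses $u^c_k=2^{-k}/\Lambda$ and $u^d_k=\delta$. Because $\delta\le1$ and the degree is at most $r$, the polynomial in (16) has norm at most $\|P_k\|/\Lambda$. Hence (13) holds.

For $q\le k<N$, set $u^b_k=1$ and all other inputs to zero. Since $b_k=w_{k-1}$ for $k\ge1$, every trajectory under these inputs satisfies
$$s_q=\frac{2^{1-q}\delta^r}{\Lambda}P(w_0/\delta,\dots,w_{q-1}/\delta),\qquad s_N=g^{N-q}(s_q),\tag{17}$$
regardless of its initial state.

Give the estimator these inputs, the initial guess $\hat x_0=0$, and the measurements $y_k=0$. These data can be computed in polynomial time. They are possible data of the system for every instance, because $\mathbb V=-\mathbb X$.

*Part II (solvable instances).* Take $\zeta$ from property 2. Let $x_0=0$, $w_k=\delta\zeta_k$ for $k<q$, and $w_k=0$ afterwards. Since $|P_k(\zeta_{k-1},\zeta_k)|\le\Lambda/2$, equation (16) gives $|s_{k+1}|\le|s_k|/2+\delta/2$ for $k<q$. By (17), $s_k=0$ for $k\ge q$. Thus $|x_k|\le2\delta$ for all $k$, and $x_N=0$.

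With $v_k=-x_k$, this trajectory produces the given data and has $\bar w_k\le3\delta$. By (14) and (15),
$$|\hat x_N|\le3\delta G_N\le6\,(F^q/\kappa')\,F^{-N_1}\le c_0/2.$$

*Part III (unsolvable instances).* We have $\mathbb W/\delta\subset\mathbb K_r$. By property 3 and (17), every model trajectory satisfies $|s_q|_\infty>\kappa'\delta^r\ge F^{q-N}$. By (11), its end point has norm at least $c_0$. Model consistency therefore implies $|\hat x_N|\ge c_0$.

Computing $\hat x_N$ to precision $c_0/8$ distinguishes the two cases and so decides PARTITION in polynomial time. $\blacksquare$

**Remark 3 (Boundedness is needed).** In $\Sigma_3$, replace $g(s)$ by $Fs$, $\mathbb X$ by $[-1,1]^2\times\mathbb R^5$, and $\mathbb V$ by $\mathbb R^7$. Repeat the proof with $\delta=1$. Solvable instances give $|\hat x_N|\le3G_N$, while unsolvable ones give $|\hat x_N|\ge\kappa'F^{N-q}\ge1$. By (14), a gain $G_N\le F^{N-N^\varepsilon}$ would separate the two cases by a factor of at least four. On unbounded state sets, the exponent $1$ thus cannot be improved even for polynomial dynamics, unless $\mathrm P=\mathrm{NP}$.

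## VI. Discussion of theoretical properties

Table I collects the results. Its last column lists gains that no model-consistent polynomial-time estimator achieves on $\Sigma_r$ for all large $N$, unless $\mathrm P=\mathrm{NP}$.

**Table I.** Growth of the gain with the horizon.

| Class | Requirements beyond Assumption 1 | Candidate | Achieved gain | Unattainable gain |
|---|---|---|---|---|
| $\mathcal S_1(F)$ | none | nominal [1] | $O(F^N)$ | $F^{N-N^\varepsilon}$ |
| $\mathcal S_2(F)$ | $f\in C^2$ | QP (7) | $O(F^{N/2})$ | $F^{N/2-N^\varepsilon}$ |
| $\mathcal S_3(F)$ | $f\in C^3$, $0\in\operatorname{int}\mathbb W$ | Algorithm 1 | $O(\sqrt NF^{N/3+N/K})$ | $F^{N/3-N^\varepsilon}$ |

The improvement over [1] cannot be obtained from a sharper analysis of the nominal candidate. In $\Sigma_2$ or $\Sigma_3$, take $u^b\equiv1$, $x_0=0$, and no disturbances. Let $\hat x_0$ have a single nonzero entry $F^{-N}$, located in its $s$-part. By (11), the nominal candidate at time $N$ ends at distance at least $c_0$ from the true state. With zero solver iterations, its gain is therefore at least $c_0F^N$.

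Over the class $\mathcal S_2(F)$, the single QP attains the optimal exponent, and no polynomial amount of further optimization lowers it unless $\mathrm P=\mathrm{NP}$. Because $\Sigma_2$ and $\Sigma_3$ are polynomial, more smoothness does not help either. For polynomial systems, the worst-case exponent is $1/2$ if one-sided disturbances are allowed, and $1/3$ if the origin is interior to $\mathbb W$.

The obstruction is computational. On the same systems, global minimizers have gain $O(N)$ by Remark 1, and the observer has a gain independent of $N$. The hard part is to produce an exact model trajectory that ends near a state that is already known accurately. The lower bounds consequently do not apply to schemes that relax the dynamics or replace them by those of an observer, such as [4].

Theorem 3 is a worst-case statement, and particular systems may admit much smaller gains. The disturbances in its proof are exponentially small in $N$, which is necessary for an exponentially large gain on a bounded state set. Finally, Algorithm 1 serves to identify the optimal exponent. Its running time has a high degree, and we make no claim about its practical efficiency.

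## VII. Conclusions

We determined how fast the disturbance gain of model-consistent, polynomial-time MHE must grow with the horizon, for exponentially detectable systems on invariant compact polytopes with a robustly stable observer. Unless $\mathrm P=\mathrm{NP}$, the optimal worst-case growth rate per step is $F$ for Lipschitz dynamics, $F^{1/2}$ for smooth dynamics, and $F^{1/3}$ for smooth dynamics with the origin interior to the disturbance set. The rate $F^{1/2}$ costs one convex QP per sample and can be combined with any solver through the cost decrease condition of [1]. Whether the rate $F^{1/3}$ can be approached by convex optimization alone remains open.
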